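\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\cond}{\,|\,}
\newcommand{\Xhat}{\hat{X}}
\newcommand{\ptil}{\tilde{p}}

\title{Transfer Entropy and Directed Information in Degenerate Gaussian Diffusions
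and their Girsanov Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We evaluate the {\em transfer entropy} between two components of a Gaussian diffusion,
assuming only that its drift and diffusion matrices are locally integrable. This
removes the constant-rank and range hypotheses from a formula of Newton. The general
formula contains a new term, a sum of log-determinants over a countable set of times.
We extend it to the non-Gaussian processes obtained by adding a path-dependent drift
of finite energy in the directions of the noise, and by passing to an absolutely
continuous initial law of finite variance. For all these processes we evaluate the
{\em directed information}, defined through partitions of time, and prove a
conservation law. The mutual information between the two paths is the sum of the
initial information and the two directed informations if a deterministic
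orthogonality condition holds, and is infinite otherwise. In the Gaussian case the
rate of transfer exists and is finite at almost every time.

Keywords: Degenerate Diffusions, Directed Information, Innovations, Nonlinear
Filtering, Transfer Entropy.

2020 MSC: 60G15 60G35 60J60 93E11 94A17
\end{abstract}

\section{Introduction} \label{se:intro}

The {\em transfer entropy} from one process to another measures what the past of the
first reveals about the future of the second, once the second's own past is known. It
is due to Schreiber \cite{schr}, and its accumulation over time is a version of
Massey's {\em directed information} \cite{mass1}. Newton \cite{newt} studied both
quantities for a Gaussian diffusion $X=(X_1,X_2)$ with drift $b(t)X(t)$ and diffusion
matrix $a(t)$. Writing $X_i(s,t)$ for the path of $X_i$ on $[s,t]$, and $\cf_1$ for the
right-continuous filtration of $X_1$, he defined
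\begin{equation}
T_{2\to1}(s,t)=I(X_2(0,s);X_1(s,t)\cond\cf_1(s)). \label{eq:def}
\end{equation}
His main result needs two hypotheses on the blocks of $a$ and $b$:
\begin{enumerate}
\item[(H1)] $a_{11}(t)$ has constant, positive rank;
\item[(H2)] $b_{12}=a_{11}\gamma$, where $\gamma'(I+a_{11})\gamma$ is locally integrable.
\end{enumerate}
Under these, Proposition 2.2 of \cite{newt} states that
\begin{equation}
T_{2\to1}(s,t)=\half\int_s^t\tr\big(\gamma'a_{11}\gamma\,(q_2-\tilde q_2)\big)\,dr,
\label{eq:newton}
\end{equation}
where $q_2(r)$ and $\tilde q_2(r)$ are the covariances of $X_2(r)$ given $X_1(0,r)$
and given $(X(s),X_1(s,r))$. Both solve a Riccati equation.

Hypothesis (H2) requires white noise to mask every direction in which $X_2$ acts on
$X_1$. It excludes positions in mechanical systems, coloured measurement noise, and
exact sensors that switch on and off. Nor can it be removed by adding a small noise
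and passing to the limit. Let $X_2$ be a Brownian motion, and let
$dX_1=X_2\,dt+\epsilon\,dB$ with $B$ an independent Brownian motion and $X(0)=0$. For
$0<s<t$, (\ref{eq:newton}) gives
\[
T_{2\to1}(s,t)=\half\log\Big(1+\tanh\frac s\epsilon\,\tanh\frac{t-s}\epsilon\Big)
\longrightarrow\half\log2\quad\text{as }\epsilon\downarrow0.
\]
At $\epsilon=0$, however, $X_2$ is the derivative of $X_1$ and the transfer entropy is
zero.

This paper evaluates (\ref{eq:def}) with neither hypothesis, and for a class of
nonlinear dynamics. Section \ref{se:gauss} treats Gaussian diffusions with arbitrary
locally integrable $a$ and $b$. Proposition \ref{pr:te} expresses the transfer entropy,
finite or not, as an integral like (\ref{eq:newton}) plus a sum over a countable set of
times. Both terms can be positive when $a_{11}\equiv0$. Proposition \ref{pr:di} shows
that the rate of transfer exists almost everywhere. It also extends Newton's
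description of the directed information as information about a hidden noise, provided
that the rate is integrable, and an example shows that this proviso is needed.

Section \ref{se:nonlin} treats solutions of
\begin{equation}
dX=\big(bX+a^{1/2}f\big)\,dt+a^{1/2}\,d\bar B, \label{eq:nonlin}
\end{equation}
where $f$ is any non-anticipating functional of $X$ with finite energy, and $X(0)$ has
finite variance and a law that is absolutely continuous with respect to a (possibly
degenerate) Gaussian law. Proposition \ref{pr:nte} is the general formula for the
transfer entropy. Propositions \ref{pr:ndi} and \ref{pr:cons} give the directed
information and the conservation law. State-dependent diffusion matrices, and
nonlinearities outside the range of $a$, are not covered.

Formulas that equate information with a filtering error go back to Duncan \cite{dunc}
and to Kadota, Zakai and Ziv \cite{kazz}, and were put in a directed form in
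\cite{wekp}. They concern signals in white noise. General definitions of
continuous-time transfer entropy are discussed in \cite{sppl,coed}. Ch\'etrite et al.\
\cite{crst} compute rates for nonlinear diffusions with correlated and state-dependent
noises, and record the conservation law for bipartite systems, whose discrete-time form
is in \cite{mass2}. Barnett et al.\ \cite{bwss} compute rates for Ornstein--Uhlenbeck
processes with positive-definite noise covariance. We know of no published evaluation
of (\ref{eq:def}) for general time-varying degenerate coefficients.

Several ideas in the proofs are borrowed. Differentiating noise-free observations is
the classical approach to singular filtering with smooth or constant coefficients
\cite{brjo,schu}. The description of a Gaussian filtration by a resolution of the
identity belongs to the theory of canonical representations \cite{hida}, and Hitsuda
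\cite{hits} showed how rough coefficients can let one process reveal two noises. The
decoupling measure of section \ref{se:nonlin}, and the link between information and a
change of drift, come from the theory of enlargement of filtrations \cite{amis,andi}.

We use the following notation and facts.
\begin{itemize}
\item A prime denotes transposition, $A^\dagger$ is the Moore--Penrose inverse of $A$,
and $\ran A$ is its range.
\item $\cx(t)$ and $\cx_i(t)$ are the completed $\sigma$-algebras generated by $X(0,t)$
and $X_i(0,t)$, and $\cf_i(t)=\bigcap_{r>t}\cx_i(r)$.
\item $\cd(P\cond Q)$ is the Kullback--Leibler divergence, and
$I(U;V\cond\ch)=\E\,\cd(P_{UV|\ch}\cond P_{U|\ch}\otimes P_{V|\ch})$. This obeys the
chain rule, and is continuous under increasing limits of the $\sigma$-algebra of $U$ or
of $V$ \cite{pins}. It is infinite if some function of $U$ has an atomless
$\ch$-conditional law and is determined by $V$ and $\ch$.
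\end{itemize}

\section{Gaussian Processes} \label{se:gauss}

Let $b(t)$ and $a(t)\ge0$ be $n\times n$ matrices, measurable in $t$, with
\begin{equation}
\int_0^t(\|b(r)\|+\|a(r)\|)\,dr<\infty\quad\text{for all }t<\infty. \label{eq:coef}
\end{equation}
Let $v\ge0$ be an $n\times n$ matrix, and let $\sigma=a^{1/2}$. We work on the canonical
space of a pair $(\xi,B)$. Under the measure $\Q$, $\xi$ is a standard Gaussian
$n$-vector and $B$ is an independent standard Brownian motion in $\R^n$. Let
\[
X(t)=v^{1/2}\xi+\int_0^tbX\,dr+\int_0^t\sigma\,dB,
\]
and let $X_i=e_iX$ ($i=1,2$) be two complementary blocks of coordinates. A non-zero
mean could be subtracted without changing any information quantity. Throughout this
section (\ref{eq:coef}) is the only hypothesis, and expectations refer to $\Q$.

Let $\Xhat(t)=\E(X(t)\cond\cx_1(t))$ and $p(t)=\cov(X(t)\cond\cx_1(t))$. If $\Phi$ is the
fundamental matrix of $b$, then $\Phi^{-1}X$ and $\Phi^{-1}\Xhat$ are martingales, each
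in its own filtration. So $\Phi^{-1}p(\Phi^{-1})'$ is the difference of two increasing
matrix functions, and $p$ has locally bounded variation. We define, for almost every
$t$,
\begin{equation}
\begin{aligned}
\pi&=I-pp^\dagger, &\quad \beta&=\pi(bp-\dot p)p^\dagger, &\quad
\Pi&=\sigma(\pi a\pi)^\dagger\sigma,\\
C&=\sigma(\pi a\pi)^\dagger\beta, & J&=C'C=\beta'(\pi a\pi)^\dagger\beta,
\end{aligned} \label{eq:eff}
\end{equation}
and set $\dot p=0$ where the derivative does not exist. The matrix $\pi$ projects onto
the directions of the state that $X_1$ determines exactly. The matrices $\pi a\pi$ and
$\beta$ will replace $a_{11}$ and $b_{12}$. Since $\Pi$ is the orthogonal projection onto
$\ran(\sigma\pi)$,
\begin{equation}
\Pi C=C\quad\text{and}\quad\ran\big(\sigma(I-\Pi)\big)\subset\ran p. \label{eq:Piprop}
\end{equation}
Let $\cj=\{\tau\ge0:p(\tau+)\ne p(\tau)\}$, a countable set. For $\tau\in\cj$, let the
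columns of $N_\tau$ be an orthonormal basis of $\ran p(\tau)\ominus\ran p(\tau+)$, and let
$\zeta_\tau=N_\tau'(X(\tau)-\Xhat(\tau))$.

\subsection{The Innovations of $X_1$} \label{se:innov}

Let $\HH=\R^n\oplus L^2([0,\infty);\R^n)$. For $w=(w_0,u)\in\HH$ we call $u$ the
{\em control} of $w$, and put $Z(w)=w_0'\xi+\int u'\,dB$. The map $Z$ is an isometry,
and $h_w(t)=\E X(t)Z(w)$ solves
\[
h_w(0)=v^{1/2}w_0,\qquad \dot h_w=bh_w+\sigma u.
\]
Write $L_tw=h_w(t)$, so that $y'X(t)=Z(L_t^*y)$ and $t\mapsto L_t$ is norm-continuous. Let
\[
K_t=\{w\in\HH:e_1h_w=0\text{ on }[0,t]\},
\]
and let $P_t$ be the orthogonal projection onto $K_t$. The closed linear span of
$X_1(0,t)$ is $Z(K_t^\perp)$. Hence
\[
y'(X(t)-\Xhat(t))=Z(P_tL_t^*y),\qquad p(t)=L_tP_tL_t^*,\qquad\ran p(t)=L_tK_t.
\]
The space $K_t$ contains every $(0,u)$ with $u=0$ on $[0,t]$, so $P_tw$ has the same
control as $w$ after time $t$. The family $P_t$ is decreasing and strongly
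left-continuous. Its right limit $P_{t+}$ projects onto the closure $K_{t+}$ of
$\bigcup_{r>t}K_r$, and $p(t+)=L_tP_{t+}L_t^*$. Letting $r\downarrow t$ in
\[
\E(e^{iZ(w)}\cond\cx_1(r))=\exp\big(iZ(w-P_rw)-\tfrac12|P_rw|^2\big)
\]
shows that $Z(K_{t+}^\perp)$ generates $\cf_1(t)$.

\begin{remark} \label{re:ric}
For $t>0$, $p(t)$ is the decreasing limit as $\lambda\uparrow\infty$ of the solutions of
\begin{equation}
p_\lambda(0)=v,\qquad
\dot p_\lambda=bp_\lambda+p_\lambda b'+a-\lambda p_\lambda e_1'e_1p_\lambda. \label{eq:ric}
\end{equation}
Indeed, $p_\lambda$ is the Kalman--Bucy error covariance for observations of
$\sqrt\lambda X_1$ in independent white noise. So it equals
$L_t(I+\lambda A^*A)^{-1}L_t^*$, where $Aw=e_1h_w\in L^2([0,t])$, and $\ker A=K_t$. Thus
(\ref{eq:eff}), $\cj$ and $N_\tau$ are determined by $(a,b,v)$ through ordinary Riccati
equations.
\end{remark}

\begin{lemma} \label{le:jump}
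For every $\tau\ge0$, $K_{\tau+}=\{w\in K_\tau:L_\tau w\in\ran p(\tau+)\}$. Consequently
$K_{\tau+}=K_\tau$ if $\tau\notin\cj$. If $\tau\in\cj$, then $\zeta_\tau$ is a
non-degenerate Gaussian vector spanning $Z(K_\tau\ominus K_{\tau+})$, and
$\cf_1(\tau)=\cx_1(\tau)\vee\sigma\{\zeta_\tau\}\subset\cx(\tau)$.
\end{lemma}

\begin{proof}
The subspaces $L_\tau K_\rho$ of $\R^n$ increase as $\rho\downarrow\tau$. Hence
\begin{equation}
L_\tau K_\rho=L_\tau K_{\tau+}=\ran p(\tau+)\quad\text{for $\rho>\tau$ close to $\tau$}.
\label{eq:stab}
\end{equation}
Suppose that $w\in K_\tau$ and $L_\tau w=L_\tau z$ with $z\in K_\rho$. Let $\tilde w$ be $w$
with its control after $\tau$ replaced by that of $z$. Then $\tilde w\in K_\rho$. Also
$w-\tilde w=(0,u)$ with $u=0$ on $[0,\tau]$, and such an element lies in $K_{\tau+}$. So
$w\in K_{\tau+}$. The reverse inclusion is immediate. It follows that
$K_\tau\ominus K_{\tau+}$ is spanned by the columns of $P_\tau L_\tau^*N_\tau$, whose Gram
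matrix $N_\tau'p(\tau)N_\tau$ is non-singular.
\end{proof}

\begin{lemma} \label{le:null}
If $w=(w_0,u)\in K_t$, then $\Pi u+Ch_w=0$ almost everywhere on $[0,t]$.
\end{lemma}

\begin{proof}
Write $h=h_w$, so that $h=pp^\dagger h$ on $[0,t]$. For almost every $r<t$, both $p$ and
$h$ are differentiable at $r$, $\dot h=bh+\sigma u$ there, and $r$ is not isolated in the
set of times at which $p$ has the same rank as $p(r)$. Let $\rho\to r$ within this set.
Then $p(\rho)^\dagger\to p(r)^\dagger$, and
\[
\pi(r)(h(\rho)-h(r))=\pi(r)(p(\rho)-p(r))\,p(\rho)^\dagger h(\rho).
\]
Dividing by $\rho-r$ gives $\pi\dot h=\pi\dot pp^\dagger h$, which is
$\pi\sigma u+\beta h=0$. Multiply this by $\sigma(\pi a\pi)^\dagger$.
\end{proof}

For $w=(w_0,u)\in\HH$, let $(\cv w)(r)=\Pi(r)u(r)+C(r)L_rP_rw$.

\begin{proposition} \label{pr:innov}
\begin{enumerate}
\item[(i)] For $w\in\HH$ and $0\le s<t$,
\[
|P_{s+}w|^2-|P_tw|^2=\int_s^t|\cv w|^2\,dr
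+\sum_{\tau\in\cj\cap(s,t)}|(P_\tau-P_{\tau+})w|^2.
\]
\item[(ii)] For every $r$ outside a fixed null set, and every $w$ whose control
vanishes after $r$,
\[
\lim_{\delta\downarrow0}\delta^{-1}|(P_r-P_{r+\delta})w|^2=|C(r)L_rP_rw|^2.
\]
\item[(iii)] There is a Brownian motion $\nu$ with covariance $\int_0^t\Pi\,dr$ such that
$\cf_1(0)$, $\nu$ and the $\zeta_\tau$ ($\tau>0$) are independent, and
\[
\cx_1(t)=\cf_1(0)\vee\sigma\{\nu(0,t)\}\vee\sigma\{\zeta_\tau:0<\tau<t\}
\quad\text{for }t>0.
\]
On any bounded Borel set $A$ on which $C$ is bounded,
\begin{equation}
\int_Ad\nu=\int_A\Pi\,dB+\int_AC(X-\Xhat)\,dr. \label{eq:nu}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
We first cover $(0,\infty)\setminus\cj$ by countably many sets on which $\ran p$ has an
absolutely continuous basis. Fix a countable dense subset of $K_\rho$ for each rational
$\rho$. If $r>0$ and $r\notin\cj$, then (\ref{eq:stab}) provides a rational $\rho>r$, and
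elements $w^1,\ldots,w^k$ of this subset, whose paths form a basis of $\ran p(r)$ at time
$r$. Let $F(\cdot)$ and $U(\cdot)$ be the matrices whose columns are their paths and
their controls. (They are void if $k=0$.) Then $F$ has rank $k$ on an interval
$[r_0,r_1]\subset[0,\rho]$ with rational endpoints and $r_0<r<r_1$. Let $E$ be the Borel
set of times in $(r_0,r_1)\setminus\cj$ at which $\ran p=\ran F$. Only countably many
sets $E$ arise, and they form the required cover. By Lemma \ref{le:null},
\begin{equation}
\Pi U=-CF\quad\text{and}\quad C=CFF^\dagger=-\Pi UF^\dagger\quad\text{a.e.\ on }E.
\label{eq:chart}
\end{equation}
In particular, $C$ is square-integrable on $E$.

Fix $w=(w_0,u)$, and let $m$ be the finite measure on $[0,\infty)$ with
\[
m([r,\rho))=|P_rw|^2-|P_\rho w|^2=\min_{z\in K_\rho}|P_rw-z|^2.
\]
It has mass $|(P_\tau-P_{\tau+})w|^2$ at $\tau\in\cj$. To prove (i), it suffices to show
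that $m(dr)=|\cv w|^2dr$ on each $E$.

Let $r\in E$ and $x=L_rP_rw\in\ran F(r)$. On $[r,r_1]$, solve the linear equation
\[
\dot c=1_EF^\dagger\sigma(I-\Pi)(u-Uc),\qquad c(r)=F(r)^\dagger x,
\]
whose coefficients are integrable, and put $u^*=Uc+1_E(I-\Pi)(u-Uc)$. By
(\ref{eq:Piprop}), the path $Fc$ starts at $x$ and has derivative $bFc+\sigma u^*$. It is
annihilated by $e_1$. So, for $\rho\in(r,r_1]$, replacing the control of $P_rw$ on
$[r,\rho]$ by $u^*$ gives an element of $K_\rho$. Together with (\ref{eq:chart}), this shows
that
\begin{equation}
m([r,\rho))\le\int_r^\rho\big(1_E|\Pi u+CFc|^2+1_{E^c}|u-Uc|^2\big)\,dr'.
\label{eq:upper}
\end{equation}
By Gronwall's lemma, $c$ is bounded uniformly in the starting time $r\in E$. The
integrand is therefore at most $\varphi=\mathrm{const}\cdot(|u|^2+\|U\|^2)$. If
$O\subset(r_0,r_1)$ is an open interval, then letting $r$ decrease to $\inf(E\cap O)$
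within $E\cap O$ gives $m(E\cap O)\le\int_O\varphi$. The same bound follows for open sets, so $m$
is absolutely continuous on $E$.

For a lower bound, let $z=P_\rho w$, with control $u_z$. Lemma \ref{le:null} gives
\begin{equation}
m([r,\rho))\ge\int_r^\rho1_E|\Pi(u-u_z)|^2\,dr'=\int_r^\rho1_E|\Pi u+Ch_z|^2\,dr'.
\label{eq:lower}
\end{equation}
Since $r\notin\cj$, $z\to P_rw$ as $\rho\downarrow r$. So $h_z$, like $Fc$, tends to $x$
uniformly on $[r,\rho]$. Suppose that $r\in E$ is a right Lebesgue point, in the $L^2$
sense, of $1_EC$, $1_{E^c}U$, $1_E\Pi u$ and $1_{E^c}u$. Then (\ref{eq:upper}) and
(\ref{eq:lower}) show that
\[
m([r,\rho))/(\rho-r)\longrightarrow|\Pi(r)u(r)+C(r)x|^2.
\]
This identifies the density of $m$ on $E$, and proves (i). If $u$ vanishes after $r$,
only the conditions on $C$ and $U$ are needed, which proves (ii).

For (iii), consider the increasing family of orthogonal projections
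\[
O_t=P_{0+}-P_t-\sum_{\tau\in\cj\cap(0,t)}(P_\tau-P_{\tau+}).
\]
Part (i) says that $\cv^*1_{[0,t]}\cv=O_t$. Hence $\cv:\HH\to L^2$ is a partial isometry.
Also $1_{(t,\infty)}\cv O_t=0$ and $1_{[0,t]}\cv(I-O_t)=0$, so that $\cv O_t=1_{[0,t]}\cv$.

We claim that $\ran\cv=\{\phi:\Pi\phi=\phi\}$. The range is closed and lies in this
space. If $\phi=\Pi\phi$ is orthogonal to it, then $\int_0^t\phi'\cv w\,dr=0$ for all $t$
and $w$, so $\phi'\cv w=0$ almost everywhere. Take $w=(0,1_{[\rho,\rho+1]}y)$, with $\rho$
rational and $y$ a coordinate vector. For $r\in(\rho,\rho+1)$ we have
$|L_rP_rw|\le\|L_r\|(r-\rho)^{1/2}$. Letting $\rho\uparrow r$ gives $\phi(r)'y=0$ for almost
every $r$, which proves the claim.

Thus $\cv\cv^*=\Pi$, and $y'\nu(t)=Z(\cv^*(1_{[0,t]}y))$ defines a Brownian motion with the
stated covariance. The span of $\nu(0,t)$ is $Z(\ran O_t)$. The independence, and the
description of $\cx_1(t)$, now follow from the definition of $O_t$ and Lemma
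\ref{le:jump}. Finally, both sides of (\ref{eq:nu}) have coordinates in $Z(\HH)$, and both
have covariance $\int_A\cv w\,dr$ with every $Z(w)$.
\end{proof}

\subsection{The Transfer Entropy} \label{se:te}

For $r>s$, let $\ptil(r)=\cov(X(r)\cond X(s),X_1(s,r))$. This is the function $p$ of the
diffusion started from a known state at time $s$. It is the limit of the solutions of
the equation in (\ref{eq:ric}) with $p_\lambda(s)=0$.

\begin{proposition} \label{pr:te}
If (\ref{eq:coef}) holds then, for any $0\le s<t<\infty$,
\begin{equation}
T_{2\to1}(s,t)=\half\int_s^t\tr\big(J(p-\ptil)\big)\,dr
+\half\sum_{\tau\in\cj\cap(s,t)}
\log\frac{\det N_\tau'p(\tau)N_\tau}{\det N_\tau'\ptil(\tau)N_\tau}, \label{eq:te}
\end{equation}
as an identity in $[0,\infty]$. More generally, let $\cu\subset\HH$ be a closed subspace
whose controls satisfy $\Pi u=0$ a.e.\ on $[s,t]$. Then $I(Z(\cu);X_1(s,t)\cond\cf_1(s))$
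is given by the right-hand side of (\ref{eq:te}), with $\ptil$ replaced by
$p^\cu(r)=\cov(X(r)\cond Z(\cu),X_1(0,r))$.
\end{proposition}

\begin{proof}
If $Z(\cu)$ is the span of $X(0,s)$, then the controls vanish after $s$, and
$p^\cu=\ptil$ by the Markov property. So it suffices to prove the second statement. We
may assume that $\cu$ is finite-dimensional. Indeed, if finite-dimensional subspaces
$\cu_j$ increase to a dense subspace of $\cu$, then $p^{\cu_j}\downarrow p^\cu$ and both
sides converge monotonically.

Choose $w^1,\ldots,w^d\in\cu$ such that the $P_{s+}w^j$ form a basis of $P_{s+}\cu$. Let
$Y=(Z(w^j))_j$, and for $r>s$ let
\[
S(r)=\cov(Y\cond\cx_1(r)),\qquad\Gamma(r)=\cov(X(r),Y\cond\cx_1(r)).
\]
Then $S$ is decreasing and left-continuous, and $S(s+)>0$. The information sought is
$\half\log(\det S(s+)/\det S(t))$. The columns of $\Gamma(r)$ are the $L_rP_rw^j$, so
Proposition \ref{pr:innov}(i) and polarisation give
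\[
S(r)=S(s+)-\int_s^r\Gamma'J\Gamma\,d\rho+\sum_{\tau\in\cj\cap(s,r)}(S(\tau+)-S(\tau)).
\]
Wherever $S>0$ we have $\Gamma S^{-1}\Gamma'=p-p^\cu$. If $S(\tau)>0$, then computing the
determinant of $\cov((Y,\zeta_\tau)\cond\cx_1(\tau))$ in two ways gives
\begin{equation}
\det S(\tau)\,\det N_\tau'p^\cu(\tau)N_\tau=\det S(\tau+)\,\det N_\tau'p(\tau)N_\tau.
\label{eq:dets}
\end{equation}
If $S(t)>0$, the result follows by applying the change of variables formula for
functions of bounded variation to $\log\det S$.

If $S(t)$ is singular, let $t_0=\sup\{r\in(s,t]:S(r)>0\}$. The formula holds for all
horizons below $t_0$, and hence at $t_0$ by monotone convergence. If $S(t_0)$ is singular,
both sides are already infinite there. Otherwise $t_0<t$, and the non-trivial subspaces
$\ker S(r)$ decrease as $r\downarrow t_0$. They have a common non-zero vector, so
$S(t_0+)$ is singular. Then $t_0\in\cj$, and (\ref{eq:dets}) shows that the term with
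$\tau=t_0$ is infinite.
\end{proof}

\begin{remark} \label{re:newton}
Under (H1) and (H2), (\ref{eq:te}) reduces to (\ref{eq:newton}). Let
$\gamma_0=e_1'\gamma e_2$, let $\Pi_0$ project onto $\ran(\sigma e_1')$, and let
$\alpha=\sigma(I-\Pi_0)\sigma$. By Proposition 2.1 of \cite{newt}, $p=e_2'q_2e_2$ is
absolutely continuous, so that $\cj$ is empty, and
\[
\dot p=(b-a\gamma_0)p+p(b-a\gamma_0)'+\alpha-p\gamma_0'a\gamma_0p.
\]
Since $p\ge0$, we have $\pi\dot p\pi=0$ almost everywhere, and so $\pi\alpha=0$. As
$\pi e_1'=e_1'$, it follows that $\Pi=\Pi_0$, $\beta p=\pi a\pi\gamma_0p$ and
$Cp=\sigma\gamma_0p$. Finally, $\ran(p-\ptil)\subset\ran p$.
\end{remark}

\begin{remark} \label{re:cantor}
Both terms in (\ref{eq:te}) are needed. Let $\cc\subset[0,1]$ be a Cantor set that
contains $0$ and $1$, and has positive measure in every neighbourhood of each of its
points. Let $X_2=(\theta,Y)$, where $\theta$ is a constant $N(0,1)$ variable, and let
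\[
dY=\theta\,dt+dB,\qquad dX_1=1_\cc(t)Y\,dt,\qquad Y(0)=X_1(0)=0,
\]
with $B$ scalar. Here $a_{11}\equiv0$, and $X_1$ reveals $Y$ on $\cc$. At almost every
$r\in\cc$, $\tr(J(p-\ptil))=1/(1+r)$ for $s=0$, while $J=0$ in the gaps. The set $\cj$
consists of the right endpoints $\tau$ of the gaps $(\rho,\tau)$. The two variances in
(\ref{eq:te}) are $(\tau-\rho)+(\tau-\rho)^2/(1+\rho)$ and $\tau-\rho$. So
\[
T_{2\to1}(0,1)=\half\int_\cc\frac{dr}{1+r}
+\half\sum_{(\rho,\tau)}\log\frac{1+\tau}{1+\rho}=\half\log2.
\]
\end{remark}

\subsection{The Directed Information} \label{se:di}

Following \cite{newt}, let
\[
R_{2\to1}(t)=\lim_{\delta\downarrow0}\delta^{-1}T_{2\to1}(t,t+\delta),\qquad
D_{2\to1}(t)=\int_0^tR_{2\to1}\,dr.
\]
Let $\Xi=X(0)-\E(X(0)\cond\cf_1(0))$ and $W(t)=\int_0^t\sigma(I-\Pi)\,dB$. By Remark
\ref{re:newton}, under (H1) and (H2) these reduce to the variables $\Xi_2$ and $W_2$ of
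\cite{newt}. So the next result contains Proposition 2.3 of that paper.

\begin{proposition} \label{pr:di}
Suppose that (\ref{eq:coef}) holds.
\begin{enumerate}
\item[(i)] For almost every $t$, $R_{2\to1}(t)$ exists and equals
$\half\tr(J(t)p(t))<\infty$.
\item[(ii)] If $t>0$ and $D_{2\to1}(t)<\infty$, then
\[
I((\Xi,W(0,t));X_1(0,t))=
\begin{cases}D_{2\to1}(t)&\text{if }\cj\cap(0,t)=\emptyset,\\
\infty&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $r$ lie outside $\cj$ and outside the null set of Proposition \ref{pr:innov}(ii).
Choose $w^j\in\ran L_r^*$ such that the $P_rw^j$ form an orthonormal basis of
$\ran(P_rL_r^*)$, and define $S$ and $\Gamma$ as in the last proof. Then $S(r)=I$ and
$\Gamma(r)\Gamma(r)'=p(r)$. By the Markov property,
$T_{2\to1}(r,r+\delta)=-\half\log\det S(r+\delta)$. The controls of the $w^j$ vanish after
$r$, so $S(r+\delta)=I-\delta\,\Gamma(r)'J(r)\Gamma(r)+o(\delta)$. This proves (i).

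For (ii), let $Z(\cu)$ be the span of $\Xi$ and $W(0,t)$. All controls in $\cu$ satisfy
$\Pi u=0$. Also $\cu\subset K_{0+}$, so $Z(\cu)$ is independent of $\cf_1(0)$. By
Proposition \ref{pr:te} with $s=0$, it suffices to show that $p^\cu(r)=0$ for $0<r\le t$.

The range of $p^\cu(r)$ is $L_r(K_r\cap\cu^\perp)$. Let $w=(w_0,u)\in K_r\cap\cu^\perp$.
Orthogonality to $\cu$ gives $h_w(0)=0$ and $\sigma u=\sigma\Pi u$ on $[0,r]$. Hence, for
$\rho\le r$, the element $z=(0,1_{[0,\rho]}\Pi u)$ lies in $K_\rho$, and
$h_w(\rho)=L_\rho P_\rho z$. Put $k(\rho)=|z|^2=\int_0^\rho|\Pi u|^2$. By Lemma
\ref{le:null},
\[
\dot k=|Ch_w|^2\le\tr(CpC')\,k=2R_{2\to1}\,k\quad\text{a.e.\ on }[0,r].
\]
Since $R_{2\to1}$ is integrable, Gronwall's lemma gives $k=0$. So $h_w(r)=0$.
\end{proof}

\begin{remark} \label{re:levy}
The condition $D_{2\to1}(t)<\infty$ cannot be dropped, even for polynomial coefficients.
Let $X_2=B$ be scalar, and let $dX_1=t\,dB-X_2\,dt$ with $X_1(0)=0$. Then
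$X_1(t)=\int_0^t(2r-t)\,dB(r)$ is a non-canonical representation of the kind found by
L\'evy \cite{levy}, and $X_2(t)$ is independent of $X_1(0,t)$. We have $\cj=\emptyset$,
$\tr(Jp)=1/t$ and, for $s>0$, $\ptil=0$. So $T_{2\to1}(s,t)=\half\log(t/s)$ and
$D_{2\to1}(t)=\infty$, although $\Xi=0$ and $W=0$.
\end{remark}

\section{Processes that are not Gaussian} \label{se:nonlin}

We keep (\ref{eq:coef}), and let $\PR\ll\Q$ be a probability measure with the following
properties:
\begin{enumerate}
\item[(G1)] $\E_\PR|X(0)|^2<\infty$;
\item[(G2)] there is an $\cx$-progressive process $f$, with $\E_\PR\int_0^\infty|f|^2dr<\infty$,
such that $\bar B=B-\int_0^\cdot f\,dr$ is a $\PR$-Brownian motion in the filtration of
$(\xi,B)$.
\end{enumerate}
Under $\PR$, $X$ solves (\ref{eq:nonlin}), and $\E_\PR\sup_{r\le t}|X(r)|^2<\infty$. Only
bounded time intervals will matter, so finite energy on each of them is enough.

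We shall use the following criterion \cite[Chapter 7]{lish}. A Brownian motion plus an
adapted drift with a.s.\ square-integrable paths has a law that is absolutely continuous
with respect to Wiener measure. This also holds conditionally on the initial
$\sigma$-algebra. It extends to a covariance $\int\Pi\,dr$ and a drift in $\ran\Pi$, by adding
an independent Brownian motion in the complementary directions. In particular, every weak
solution of (\ref{eq:nonlin}) with finite energy has the law of $X$ under some such $\PR$,
provided that $X(0)$ has finite variance and a law absolutely continuous with respect to
$N(0,v)$. One can take $v=I$ for any initial density, and $v=0$ for a fixed initial state.

From now on, $\E$ and all information quantities refer to $\PR$. The objects $C$, $\Pi$,
$\cj$, $N_\tau$, $\zeta_\tau$, $\nu$ and $\Xhat$ remain those constructed under $\Q$. Let
\begin{equation}
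G(r)=C(r)X(r)+\Pi(r)f(r),\qquad\tilde G(r)=G(r)-\E(G(r)\cond\cx_1(r)). \label{eq:G}
\end{equation}
Let $A$ be a bounded Borel set on which $C$ is bounded. By (\ref{eq:nu}), the process
\begin{equation}
\int_0^\cdot1_A\,(d\nu+C\Xhat\,dr)=\int_0^\cdot1_A\,(\Pi\,d\bar B+G\,dr) \label{eq:eta}
\end{equation}
is $\cf_1$-adapted and square-integrable under $\PR$. In any filtration that contains $\cf_1$
and is contained in that of $(\xi,B)$, its drift is the optional projection of $1_AG$.
Countably many such sets $A$ cover the time axis.

\subsection{The Transfer Entropy} \label{se:nte}

The following lemma is a form of the usual expression of relative entropy through
predictable characteristics (compare \cite[Chapters III and IV]{jash}). We include a
proof because the jump times may accumulate and the densities may vanish.

\begin{lemma} \label{le:ent}
Let $(\ch_r,\,s\le r\le t)$ be generated by $\ch_s$, by the increments of a continuous
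process $\nu$, and by countably many random vectors $\zeta_\tau$, revealed at distinct
deterministic times $\tau\in(s,t)$. Suppose that all of these are independent under a
measure $\Q^*$, and that $\nu$ is a $\Q^*$-Brownian motion with covariance $\int\Pi\,dr$,
where each $\Pi(r)$ is a deterministic orthogonal projection. Let $\PR\ll\PR^*\ll\Q^*$ on
$\ch_t$, with $\PR=\PR^*$ on $\ch_s$. Then $\nu$ has drifts $g$ under $\PR$ and $g^*$ under
$\PR^*$, with a.s.\ square-integrable paths, and
\[
\cd(\PR\cond\PR^*)=\half\E_\PR\int_s^t|g-g^*|^2dr
+\sum_\tau\E_\PR\,\cd\big(\PR_{\zeta_\tau|\ch_{\tau-}}\cond\PR^*_{\zeta_\tau|\ch_{\tau-}}\big).
\]
\end{lemma}

\begin{proof}
Every square-integrable $\Q^*$-martingale has the orthogonal decomposition
\[
M_r=M_s+\int_s^r\kappa'\,d\nu+\sum_{\tau\le r}\Delta M_\tau,\qquad\kappa=\Pi\kappa.
\]
Indeed, the terminal values that admit such a decomposition form a closed subspace. By
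It\^o's representation theorem and the product rule, this subspace contains every product
of a bounded $\ch_s$-measurable variable, a bounded functional of the increments of $\nu$,
and bounded functions of finitely many $\zeta_\tau$. By approximation in $L^1$, every
$\Q^*$-martingale therefore jumps only at the times $\tau$. By localisation, its continuous
martingale part has the form $\int\kappa'\,d\nu$.

Let $\Lambda$ and $\Lambda^*$ be the density processes of $\PR$ and $\PR^*$ with respect to
$\Q^*$, with integrands $\kappa$ and $\kappa^*$. Girsanov's theorem gives the drifts
$g=\kappa/\Lambda_-$ and $g^*=\kappa^*/\Lambda_-^*$. Their paths are square-integrable
because a density process is a.s.\ bounded away from zero under its own measure. The
density process of $\PR$ with respect to $\PR^*$ is $\Theta=\Lambda/\Lambda^*$. It starts at
$1$, is absorbed at $0$, and jumps only at the times $\tau$. By It\^o's formula,
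$d[\Theta]^c=\Theta^2|g-g^*|^2dr$.

Let $\Psi_\epsilon(z)=(z+\epsilon)\log(z+\epsilon)$, for $0<\epsilon<1$. Then
$\Psi_\epsilon(\Theta)-\Psi_\epsilon(1)$ is the sum of a $\PR^*$-local martingale and the
increasing process
\[
\half\int_s^r\frac{\Theta^2|g-g^*|^2}{\Theta+\epsilon}\,d\rho
+\sum_{\tau\le r}\int_{\Theta_{\tau-}}^{\Theta_\tau}\frac{\Theta_\tau-z}{z+\epsilon}\,dz.
\]
Take expectations along a localising sequence. By Jensen's inequality and Fatou's lemma,
the expectations of $\Psi_\epsilon(\Theta)$ converge to $\E_{\PR^*}\Psi_\epsilon(\Theta_t)$.
Now let $\epsilon\downarrow0$. The increasing process converges monotonically, and
$|\Psi_\epsilon(z)-z\log z|\le\epsilon(1+z+|\log\epsilon|)$. Hence
\[
\E_{\PR^*}\Theta_t\log\Theta_t=\half\E_\PR\int_s^t|g-g^*|^2dr
+\sum_\tau\E_{\PR^*}\Big(\Theta_\tau\log\frac{\Theta_\tau}{\Theta_{\tau-}}-\Delta\Theta_\tau\Big).
\]
Finally, $\E_{\PR^*}\Delta\Theta_\tau=0$, and $\Theta_\tau/\Theta_{\tau-}$ is the density
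between the two $\ch_{\tau-}$-conditional laws of $\zeta_\tau$.
\end{proof}

\begin{proposition} \label{pr:nte}
If (\ref{eq:coef}), (G1) and (G2) hold then, for any $0\le s<t<\infty$,
\begin{equation}
\begin{aligned}
T_{2\to1}(s,t)={}&\half\int_s^t\E\big|\E(\tilde G(r)\cond\cx(s)\vee\cx_1(r))\big|^2dr\\
&+\sum_{\tau\in\cj\cap(s,t)}I(X(0,s);N_\tau'X(\tau)\cond\cx_1(\tau)),
\end{aligned} \label{eq:nte}
\end{equation}
as an identity in $[0,\infty]$.
\end{proposition}

\begin{proof}
Let $Y$ and $S$ be as in the proof of Proposition \ref{pr:te}, constructed under $\Q$
with $Z(\cu)$ the span of $X(s)$. Suppose first that $S(t)>0$. Put $\cg_r=\cf_1(r)$ for
$s\le r<t$, $\cg_t=\cx_1(t)$, and $\ch_r=\cx(s)\vee\cg_r$. By Lemma \ref{le:jump},
$\ch_s=\cx(s)$.

Let $\phi_s$ and $\phi_t$ be the $\Q$-conditional densities of $Y$ given $\cg_s$ and
$\cg_t$. Both are strictly positive. Define an equivalent measure on $\ch_t$ by
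$d\Q^*=(\phi_s(Y)/\phi_t(Y))\,d\Q$. By the Markov property, $\ch_s$ and $\cg_t$ are
$\Q$-conditionally independent given $(\cg_s,Y)$. Hence $\Q^*$ agrees with $\Q$ on $\ch_s$
and on $\cg_t$, and makes them conditionally independent given $\cg_s$. By Proposition
\ref{pr:innov}(iii), $(\ch_r)$ and $\Q^*$ satisfy the hypotheses of Lemma \ref{le:ent}.

Let $\Lambda=d\PR/d\Q^*$ on $\ch_t$, and define $\PR^*$ by
\[
\frac{d\PR^*}{d\Q^*}=\frac{\E_{\Q^*}(\Lambda\cond\ch_s)\,\E_{\Q^*}(\Lambda\cond\cg_t)}
{\E_{\Q^*}(\Lambda\cond\cg_s)},
\]
with $0/0=0$. This density is positive almost everywhere on $\{\Lambda>0\}$, so
$\PR\ll\PR^*\ll\Q^*$. The measure $\PR^*$ agrees with $\PR$ on $\ch_s$ and on $\cg_t$, and
makes them conditionally independent given $\cg_s$. So
$T_{2\to1}(s,t)=\cd(\PR\cond\PR^*)$.

By (\ref{eq:eta}), the drift of $\nu$ in $(\ch_r)$ under $\PR$ is
$g=\E(G\cond\ch_r)-C\Xhat$. Its drift in $(\cg_r)$ under $\PR$, and hence under $\PR^*$, is
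$\E(G\cond\cg_r)-C\Xhat$. By conditional independence, $(\cg_r)$-martingales are
$(\ch_r)$-martingales under $\PR^*$, so this last drift is $g^*$. Since
$\cg_r=\cx_1(r)$ for almost every $r$, $g-g^*=\E(\tilde G(r)\cond\cx(s)\vee\cx_1(r))$.

Similarly, $\ch_{\tau-}=\cx(s)\vee\cx_1(\tau)$, and the $\PR^*$-conditional law of
$\zeta_\tau$ given $\ch_{\tau-}$ is its $\PR$-conditional law given $\cx_1(\tau)$. As
$\zeta_\tau-N_\tau'X(\tau)$ is $\cx_1(\tau)$-measurable, Lemma \ref{le:ent} yields
(\ref{eq:nte}).

Now suppose that $S(t)$ is singular, and define $t_0$ as before. By monotone convergence,
(\ref{eq:nte}) holds at the horizon $t_0$. Note that a conditional law that is atomless
under $\Q$ is also atomless under $\PR\ll\Q$. If $S(t_0)$ is singular, some $y'Y$ is
$\cx_1(t_0)$-measurable and has an atomless law given $\cf_1(s)$. Both sides are then
infinite at $t_0$, and so at $t$. Otherwise $t_0<t$ and $S(t_0+)$ is singular. Then some
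$y'Y$ has an atomless law given $\cx_1(t_0)$, and is determined by $\cx_1(t_0)$ and
$\zeta_{t_0}$. The term with $\tau=t_0$ is infinite, and by the chain rule so is
$T_{2\to1}(s,t)$.
\end{proof}

The set $\cj$, and the directions $N_\tau$ and $\Pi$ through which information passes,
depend only on $(a,b,v)$. The nonlinearity enters through $G$ and the conditional laws.
When $\PR=\Q$, the terms of (\ref{eq:nte}) are those of (\ref{eq:te}).

\subsection{The Directed Information} \label{se:ndi}

Remark \ref{re:cantor} shows that an integrated rate can miss part of the transfer. We
therefore also consider the direct analogue of the discrete-time definition,
\[
D^*_{2\to1}(t)=\sup\sum_{j=0}^{l-1}T_{2\to1}(t_j,t_{j+1}),
\]
where the supremum is over all partitions $0=t_0<\cdots<t_l=t$.

\begin{proposition} \label{pr:ndi}
Suppose that (\ref{eq:coef}), (G1) and (G2) hold, and let $t>0$. If $\cj$ meets $(0,t)$,
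then $D^*_{2\to1}(t)=\infty$. Otherwise
\[
D^*_{2\to1}(t)=\half\int_0^t\E|\tilde G(r)|^2dr,
\]
and the partition sums converge to this value as the mesh tends to zero. If
$D^*_{2\to1}(t)<\infty$, then $R_{2\to1}(r)=\half\E|\tilde G(r)|^2$ for almost every $r<t$,
so that $D^*_{2\to1}(t)=D_{2\to1}(t)$.
\end{proposition}

\begin{proof}
Let $\tau\in\cj\cap(0,t)$. As $s\uparrow\tau$, the corresponding term in (\ref{eq:nte})
increases to $I(X(0,\tau);N_\tau'X(\tau)\cond\cx_1(\tau))$. This is infinite, because
$N_\tau'X(\tau)$ has an atomless law given $\cx_1(\tau)$.

Suppose that there is no such $\tau$. The integrand in (\ref{eq:nte}) is at most
$\E|\tilde G(r)|^2$. Since $\tilde G(r)$ is $\cx(r)$-measurable, the integrand increases to
this bound as $s\uparrow r$, by martingale convergence. The formula and the convergence
follow from Fatou's lemma.

If the integral is finite, almost every $s<t$ is a Lebesgue point, in the $L^2$ sense, of
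$r\mapsto\tilde G(r)\in L^2(\PR)$. Since $\tilde G(s)$ is $\cx(s)$-measurable,
\[
\E\big|\E(\tilde G(r)\cond\cx(s)\vee\cx_1(r))-\tilde G(s)\big|^2
\le\E|\tilde G(r)-\tilde G(s)|^2.
\]
At such a point, (\ref{eq:nte}) gives $R_{2\to1}(s)=\half\E|\tilde G(s)|^2$.
\end{proof}

We now give the two components equal roles. A subscript $i$ on $\pi$, $\Pi$, $C$, $\nu$,
$G$ or $\tilde G$, and a superscript $i$ on $\Xhat$, means that the object is constructed
with $X_i$ as the observed component.

\begin{proposition} \label{pr:cons}
Suppose that (\ref{eq:coef}), (G1) and (G2) hold, and let $t>0$. If $\pi_1a\pi_2=0$
almost everywhere on $[0,t]$, then
\begin{equation}
I(X_1(0,t);X_2(0,t))=I(\cf_1(0);\cf_2(0))+D^*_{2\to1}(t)+D^*_{1\to2}(t) \label{eq:cons}
\end{equation}
in $[0,\infty]$. Otherwise $I(X_1(0,t);X_2(0,t))=\infty$.
\end{proposition}

\begin{proof}
Given a partition, let $(\ca_j,\cb_j)=(\cf_1(t_j),\cf_2(t_j))$ for $j<l$, and
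$(\ca_l,\cb_l)=(\cx_1(t),\cx_2(t))$. By the chain rule,
\begin{align*}
I(\ca_{j+1};\cb_{j+1})
&\ge I(\ca_j;\cb_j)+I(\ca_{j+1};\cb_j\cond\ca_j)+I(\ca_j;\cb_{j+1}\cond\cb_j)\\
&\ge I(\ca_j;\cb_j)+T_{2\to1}(t_j,t_{j+1})+T_{1\to2}(t_j,t_{j+1}).
\end{align*}
So $I(X_1(0,t);X_2(0,t))$ is infinite if either directed information is, and we may
assume that both are finite.

By Proposition \ref{pr:ndi}, neither component then has a jump time in $(0,t)$. By Lemma
\ref{le:jump}, $\cf_i(0)$ is generated by a linear function $Y_i$ of $X(0)$, and
$Y=(Y_1,Y_2)$ determines $X(0)$. By Proposition \ref{pr:innov}(iii),
$\cx_i(r)=\sigma\{Y_i,\nu_i(0,r)\}$ for $0<r\le t$. We may therefore replace $X_i(0,t)$ by
$(Y_i,\nu_i(0,t))$.

Apply Lemma \ref{le:ent} to the filtration of $(Y_i,\nu_i)$, with $\Q^*=\Q$ and
$\PR^*=\PR$. It shows that the drift $g_i$ of $\nu_i$ in this filtration has
square-integrable paths. By (\ref{eq:eta}), $g_i=\E(G_i\cond\cx_i(r))-C_i\Xhat^i$. The
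paths of $\tilde G_i$ are also square-integrable on $[0,t]$, by Proposition \ref{pr:ndi}.
We can therefore let the sets $A$ in (\ref{eq:eta}) increase to $[0,t]$, and obtain
\begin{equation}
\nu_i(r)=\int_0^r\Pi_i\,d\bar B+\int_0^r(g_i+\tilde G_i)\,d\rho. \label{eq:nui}
\end{equation}

Thus $[\nu_1,\nu_2]=\int\Pi_1\Pi_2\,dr$ under $\PR$, whereas this covariation vanishes under
the product of the marginal laws. Since $\Pi_i$ projects onto $\ran(\sigma\pi_i)$, we have
$\Pi_1\Pi_2=0$ exactly when $\pi_1a\pi_2=0$. If this fails on a set of positive measure,
the two laws are mutually singular and the mutual information is infinite.

Suppose that it holds almost everywhere. We work on the canonical space of
$(Y,\nu_1,\nu_2)$, and write $\PR$ also for the law of this triple. Let $\Q^*$ give $Y$ its
$\PR$-law, and make $\nu_1$ and $\nu_2$ Brownian motions with covariances
$\int\Pi_i\,dr$, independent of each other and of $Y$. By (\ref{eq:nui}) and the criterion
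quoted above, $\PR\ll\Q^*$. Let $\Lambda$ be the density, and put
\[
\PR^*(dy,d\nu_1,d\nu_2)=\PR(dy)\,\PR(d\nu_1\cond y_1)\,\PR(d\nu_2\cond y_2).
\]
This measure has $\Q^*$-density $\prod_i\E_{\Q^*}(\Lambda\cond Y_i,\nu_i)$, so
$\PR\ll\PR^*\ll\Q^*$. The chain rule for divergences gives
\[
I((Y_1,\nu_1);(Y_2,\nu_2))=I(Y_1;Y_2)+\cd(\PR\cond\PR^*).
\]
The joint filtration is that of $X$, to which the drifts in (\ref{eq:nui}) are adapted.
So $(\nu_1,\nu_2)$ has drift $(g_1+\tilde G_1,g_2+\tilde G_2)$ under $\PR$, and drift
$(g_1,g_2)$ under $\PR^*$. By Lemma \ref{le:ent},
\[
\cd(\PR\cond\PR^*)=\half\int_0^t\E\big(|\tilde G_1|^2+|\tilde G_2|^2\big)\,dr,
\]
and Proposition \ref{pr:ndi} now gives (\ref{eq:cons}).
\end{proof}

\begin{remark}
The condition $\pi_1a\pi_2=0$ implies the bipartite condition $a_{12}=0$. By Remark
\ref{re:newton}, the two are equivalent when (H1) and (H2) hold in both directions. In
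general they differ. If $X_2$ is a Brownian motion and $X_1$ is its integral, then
$a_{12}=0$ and both directed informations vanish, but $\pi_1=\pi_2=I$ and the mutual
information between the paths is infinite.
\end{remark}

\begin{thebibliography}{99}

\bibitem{amis}
J.~Amendinger, P.~Imkeller and M.~Schweizer, Additional logarithmic utility of an
insider, \textit{Stochastic Process.\ Appl.} \textbf{75} (1998) 263--286.
\bibitem{andi}
S.~Ankirchner, S.~Dereich and P.~Imkeller, The Shannon information of filtrations and
the additional logarithmic utility of insiders, \textit{Ann.\ Probab.} \textbf{34}
(2006) 743--778.
\bibitem{bwss}
L.~Barnett, B.~Wahl, N.~Spychala and A.K.~Seth, Granger causality maps for Langevin
systems, arXiv:2512.16632 (2025).
\bibitem{brjo}
A.E.~Bryson and D.E.~Johansen, Linear filtering for time-varying systems using
measurements containing colored noise, \textit{IEEE Trans.\ Automat.\ Control}
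\textbf{10} (1965) 4--10.
\bibitem{crst}
R.~Ch\'etrite, M.L.~Rosinberg, T.~Sagawa and G.~Tarjus, Information thermodynamics for
interacting stochastic systems without bipartite structure, arXiv:1905.06216 (2019).
\bibitem{coed}
J.N.~Cooper and C.D.~Edgar, A development of continuous-time transfer entropy,
arXiv:1905.06406 (2019).
\bibitem{dunc}
T.E.~Duncan, On the calculation of mutual information, \textit{SIAM J.\ Appl.\ Math.}
\textbf{19} (1970) 215--220.
\bibitem{hida}
T.~Hida, Canonical representations of Gaussian processes and their applications,
\textit{Mem.\ Coll.\ Sci.\ Univ.\ Kyoto Ser.\ A} \textbf{33} (1960) 109--155.
\bibitem{hits}
M.~Hitsuda, Multiplicity of some classes of Gaussian processes, \textit{Nagoya Math.\ J.}
\textbf{52} (1973) 39--46.
\bibitem{jash}
J.~Jacod and A.N.~Shiryaev, \textit{Limit Theorems for Stochastic Processes}, 2nd
edition (Springer, 2003).
\bibitem{kazz}
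T.T.~Kadota, M.~Zakai and J.~Ziv, Mutual information of the white Gaussian channel with
and without feedback, \textit{IEEE Trans.\ Inform.\ Theory} \textbf{17} (1971) 368--371.
\bibitem{levy}
P.~L\'evy, A special problem of Brownian motion, and a general theory of Gaussian random
functions, in \textit{Proc.\ Third Berkeley Symp.\ Math.\ Statist.\ Probab.}, vol.~II
(1956) 133--175.
\bibitem{lish}
R.S.~Liptser and A.N.~Shiryaev, \textit{Statistics of Random Processes I: General
Theory} (Springer, 2001).
\bibitem{mass1}
J.L.~Massey, Causality, feedback and directed information, in \textit{Proc.\ Int.\
Symp.\ Information Theory and its Applications} (1990) 303--305.
\bibitem{mass2}
J.L.~Massey and P.C.~Massey, Conservation of mutual and directed information, in
\textit{Proc.\ Int.\ Symp.\ Information Theory} (2005) 157--158.
\bibitem{newt}
N.J.~Newton, Transfer entropy and directed information in Gaussian diffusion processes,
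arXiv:1604.01969 (2016).
\bibitem{pins}
M.S.~Pinsker, \textit{Information and Information Stability of Random Variables and
Processes} (Holden-Day, 1964).
\bibitem{schr}
T.~Schreiber, Measuring information transfer, \textit{Phys.\ Rev.\ Lett.} \textbf{85}
(2000) 461--464.
\bibitem{schu}
J.M.~Schumacher, A geometric approach to the singular filtering problem, \textit{IEEE
Trans.\ Automat.\ Control} \textbf{30} (1985) 1075--1082.
\bibitem{sppl}
R.E.~Spinney, M.~Prokopenko and J.T.~Lizier, Transfer entropy in continuous time, with
applications to jump and neural spiking processes, \textit{Phys.\ Rev.\ E} \textbf{95}
(2017) 032319.
\bibitem{wekp}
T.~Weissman, Y-H.~Kim and H.H.~Permuter, Directed information, causal estimation, and
communication in continuous time, \textit{IEEE Trans.\ Inform.\ Theory} \textbf{59}
(2013) 1271--1287.
\end{thebibliography}
\end{document}
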